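# Model Drift and Input-Residual Dependency via a Sign Argument: Theorem, Proof, and Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A fault in an input-output system can be detected from the dependence it creates between the input and the residual of a nominal model. Ramírez, Silva, Tamssaouet, Rojas, and Orchard proved that, for additive noise models, input and residual are independent exactly when the model has not drifted, up to an offset that their centering assumptions exclude. This work makes two contributions. First, we prove the general form of their theorem in a few lines, by averaging one bounded random variable over an event and over its complement. The proof needs no densities, moment conditions, characteristic functions, or conditioning on a random variable. Second, we derive their three performance theorems from one directly proved tail bound, without using the consistency of the mutual information estimator.

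## 1. Introduction

Fault detection asks whether a system still behaves as its nominal model predicts. The usual evidence is the residual, the observed output minus the predicted one. The size of the residual is an imperfect indicator, because it also responds to changes in the noise. Its correlation with the input is imperfect too, because correlation misses non-linear effects.

Ramírez et al. [1] proposed to test whether input and residual are independent. Their main theorem [1, Th. 1] says that, for additive noise models, this is the same as testing for model drift. They deduce it from a general form [1, Th. 5] that assumes no moments. The proof of the general form takes several pages. It compares joint densities, controls exceptional sets with Fubini's theorem, and shows that a non-constant drift would make the noise density periodic. A separate lemma on degenerate random vectors is proved with nested dyadic cubes.

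### 1.1. Contributions of this Work

- **A short proof of the main theorem and its general form.** Write one coordinate of the residual as $R=D+N$, drift plus noise. The bounded variable $\Delta=\arctan R-\arctan(N+t)$ is positive exactly when $D>t$. If $R$ and $N$ are each independent of the input, and $0<\mathbb P(D>t)<1$, then
$$0<\mathbb E[\Delta\mid D>t]=\mathbb E[\Delta]=\mathbb E[\Delta\mid D\le t]\le 0 .$$
This is impossible, so $D$ is constant. That is the whole argument; Appendix B justifies each step.

- **A direct proof of the performance guarantees.** Theorems 2–4 of [1] are obtained there by citing results on independence testing [3]. We prove all three together, using only the inequalities of Hoeffding and Pinsker. The proof also gives a rate for faulty systems, where [1] states only convergence.

### 1.2. Related Works

Residual independence is a standard criterion in the study of additive noise models [4, 5]. Castro et al. [6] use the theorem of [1] to assess regression algorithms. Apart from the proof in [1], two classical arguments bear on the theorem.

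The first takes conditional means: if $R$ and $N$ are centered, then $D=\mathbb E[R\mid X]=\mathbb E[R]=0$. This is folklore, and a similar step appears in the appendix of [5]. It requires integrability, so it does not prove the general form.

The second is the closest earlier work, and the simplest proof of the general form that we know. It is a classical exercise that a difference of two random variables that is independent of each of them is constant; see, e.g., [7, Problem 1]. The solution indicated there uses characteristic functions and needs no densities. Thus the density-free statement is not new, and our contribution is its proof. Applying $\arctan$ to avoid moment conditions is a standard device, and the sign comparison is in the spirit of Chebyshev's association inequality. We know of no earlier use of this argument for the present statement.

The estimator, its penalty, and the idea that its tree collapses under independence come from Silva and Narayanan [2] and González et al. [3]. Gretton and Györfi [8] studied consistent tests on fixed partitions. Our analysis borrows the bracketing step of the Glivenko–Cantelli theorem, the $\chi^2$ bound on divergence, and the count of $k$-d tree cells met by a hyperplane [9].

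### 1.3. Paper Outline

Sec. 2 fixes the performance metrics, and Sec. 3 states the main theorem. Sec. 4 describes the detector, and Sec. 5 states its guarantees. Sec. 6 compares the available proofs, and Sec. 7 concludes. The proofs are in the appendices. The main theorem requires only Sec. 3 and Appendices B and C.

## 2. Preliminaries

### 2.1. Performance Metrics

A decision scheme is a sequence of rules $\psi_n\in\{0,1\}$, where $\psi_n$ depends on the first $n$ terms of an i.i.d. sample. When hypothesis $\mathcal H_i$ is true, the *detection time* is the index of the last error:
$$\mathcal T_i\equiv\sup\{n:\psi_n\ne i\},\qquad \sup\emptyset=0 .$$
The scheme is *strongly consistent* if $\mathcal T_i<\infty$ almost surely (a.s.) under $\mathcal H_i$, for both $i=0$ and $i=1$. Its error probabilities are $\alpha_n\equiv\mathbb P(\psi_n=1\mid\mathcal H_0)$ and $\beta_n\equiv\mathbb P(\psi_n=0\mid\mathcal H_1)$.

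### 2.2. Two Classical Inequalities

These are used only in Appendix D.

- **Hoeffding [10].** If $P_n$ is the empirical measure of $n$ i.i.d. draws from $P$, then for each fixed measurable set $B$ and each $\varepsilon>0$,
$$\mathbb P(|P_n(B)-P(B)|>\varepsilon)\le 2e^{-2n\varepsilon^2}.$$
- **Pinsker [11, Lemma 11.6.1].** If $u$ and $v$ are probability distributions on a finite set, then for each subset $S$,
$$\sum_a u(a)\ln\frac{u(a)}{v(a)}\ge 2\,(u(S)-v(S))^2.$$

## 3. Problem Formalization

### 3.1. The Class of Additive Noise Models

**Definition 1** (from [1]). Let $X$ and $Y$ take values in $\mathbb R^p$ and $\mathbb R^q$. We write $(X,Y)\sim\mathrm{add}(\tilde\eta,\tilde h;\mu)$ when $X$ has law $\mu$ and $Y=\tilde\eta(X)+\tilde h(W)$ a.s. Here $\tilde\eta$ and $\tilde h$ are measurable, and $W$ is uniform on $[0,1]$ and independent of $X$.

Given a measurable nominal model $\eta:\mathbb R^p\to\mathbb R^q$, the *noise*, *drift*, and *residual* are
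$$N\equiv\tilde h(W),\qquad D\equiv\tilde\eta(X)-\eta(X),\qquad R\equiv Y-\eta(X).$$
So $N$ is independent of $X$, $D$ is a function of $X$, and
$$R=D+N\quad\text{a.s.}\tag{1}$$
The healthy hypothesis $\mathcal H_0$, written $\tilde\eta\simeq_\mu\eta$, is that $D=0$ a.s. The faulty hypothesis $\mathcal H_1$ is its negation.

### 3.2. Fault Existence and Input-Residual Dependency

The *standard assumptions* of [1] are:

- (i) $\mathbb E[N]=0$;
- (ii) $\mathbb E[R]=0$;
- (iii) $(X,R)$ and $(X,N)$ have densities.

The next statement is [1, Th. 1] with (iii) removed.

**Theorem 1.** *Let $(X,Y)\sim\mathrm{add}(\tilde\eta,\tilde h;\mu)$, let $\eta$ be measurable, and assume (i) and (ii). Then $\tilde\eta\simeq_\mu\eta$ if and only if $X$ and $Y-\eta(X)$ are independent.*

Appendix C deduces this from the general form, Theorem 3 in Appendix B, which needs none of the three assumptions.

## 4. Information- and Data-Driven Model Drift Detection

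The detector of [1] thresholds the estimator of [2]. Since [1] only outlines that estimator, we specify it here, taking the penalty from [3].

Put $r=p+q$. Let $P$ be the law of $(X,R)$, and let $Q$ be the product of the laws of $X$ and $R$. Let $P_n$ be the empirical measure of $n$ i.i.d. copies of $(X,R)$, and let $Q_n$ be the product of its marginals on $\mathbb R^p$ and $\mathbb R^q$. A *box* is a product of $r$ intervals. For a finite partition $\pi$ of $\mathbb R^r$ into boxes, set
$$I_n(\pi)\equiv\sum_{A\in\pi}P_n(A)\ln\frac{P_n(A)}{Q_n(A)} .$$
Another base for this logarithm would only rescale the parameters $\lambda$ and $a_n$ below.

**Stage one** (*growth*). The root cell $\mathbb R^r$ has depth $0$. Coordinates are used cyclically: a cell at depth $j$ is cut at the sample median of coordinate $1+(j\bmod r)$. If it holds $m$ points, its children hold $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ points. Under (iii), there are a.s. no ties.

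In [1], a cell is cut while it holds more than $nb_n$ points. In [3], it is cut while both children would hold at least $nb_n$ points. Once $1/n\le b_n<1$, either rule gives
$$b_n/3\le P_n(A)\le 3b_n\quad\text{for every leaf }A.\tag{2}$$
We use nothing else about the stopping rule.

**Stage two** (*pruning*). Among the partitions obtained by pruning this tree, let $\hat\pi_n$ maximize $I_n(\pi)-\rho_n(|\pi|)$, where
$$\rho_n(k)\equiv\frac{24\sqrt2\,\lambda}{b_n\sqrt n}\sqrt{M_n+kL_n},\qquad M_n\equiv\ln\frac{8}{b_nd_n},\qquad L_n\equiv(r+1)\ln2+r\ln n .$$
The results also hold under the convention $\rho_n(1)=0$.

**Stage three** (*decision*). Set $\psi_n=1$ if $I_n(\hat\pi_n)\ge a_n$, and $\psi_n=0$ otherwise.

## 5. Performance Results

Let $\lambda>0$, and let the positive sequences $(a_n)$, $(b_n)$, $(d_n)$ satisfy, for some $l\in(0,1/3)$,
$$a_n\to0,\qquad \lim_n n^lb_n\in(0,\infty),\qquad d_n=O(1),\qquad 1/d_n=O(e^{n^{1/3}}).\tag{3}$$
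This regime contains both families $\Psi_{\rm SC}$ and $\Psi_{\rm FL}$ of [1]. The latter is printed there with $d_n\approx\exp(n^{-1/3})$, where $\exp(-n^{1/3})$ appears to be intended. Both readings satisfy (3).

**Theorem 2.** *Under the standard assumptions and (3), there are finite constants $K_0$ and $K_1$ such that*
$$\mathbb P(\mathcal T_i\ge m\mid\mathcal H_i)\le K_i\,e^{-m^{1/3}}\qquad\text{for all } m\in\mathbb N,\ i\in\{0,1\}.\tag{4}$$
*The constant $K_0$ is distribution-free: it depends only on the dimensions and the parameters of the scheme. The constant $K_1$ may also depend on $P$.*

The proof is in Appendix D. The three guarantees of [1] follow at once.

- **Strong consistency** [1, Th. 2]: let $m\to\infty$ in (4).
- **Fast decision for healthy systems** [1, Th. 3]: this is (4) with $i=0$.
- **Power and significance level** [1, Th. 4]: an error at time $n$ forces $\mathcal T_i\ge n$. Hence $\alpha_n\le K_0e^{-n^{1/3}}$ and $\beta_n\le K_1e^{-n^{1/3}}\to0$.

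## 6. Discussion of the Methodology and Results

The available proofs of the drift-dependency link compare as follows.

| Proof | Extra hypotheses | Tools |
|---|---|---|
| Periodicity [1] | Joint densities | Change of variables, Fubini's theorem, almost-everywhere periodicity, Cantor's intersection theorem |
| Conditional means | First moments | Conditional expectation given a random vector |
| Characteristic functions [7] | None | The identity $\varphi_N(1-\lvert\varphi_D\rvert^2)=0$, continuity at $0$, and the lemma that $\lvert\varphi_D\rvert=1$ near $0$ forces $D$ to be constant |
| Appendix B | None | The product rule for an indicator and a bounded variable |

- The proof by characteristic functions replaces the problem with a statement about $\varphi_D$, which needs its own argument, by lattice distributions or by symmetrization. The sign argument reaches the distribution function of $D$ in one step.
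- In the centered case alone, the conditional-mean proof is already one line, and we do not claim to shorten it. Remark 1 gives an equally brief version that needs no conditional expectation. The gain in length concerns the general form, which is what [1] proves.
- Assumption (ii) cannot be dropped from Theorem 1, since a constant non-zero drift leaves input and residual independent.
- Theorem 2 avoids estimating the mutual information. Under $\mathcal H_1$, a positive lower bound on the statistic suffices, and a tree of fixed depth supplies one. Our constants are too large to guide the choice of a sample size.

## 7. Summary and Future Perspectives

The link between model drift and input-residual dependency follows from comparing two averages of one bounded variable. The guarantees of the associated detector follow from one concentration event.

The first argument uses little of the additive structure. It shows that, for any real random variables $U$ and $V$, if the event $\{U<V\}$ is independent of $U$ and independent of $V$, then it has probability $0$ or $1$. This may be useful for models in which noise enters monotonically but not additively.

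## Appendix A. Appendix Outline

Appendix B proves the general form of the main theorem, and Appendix C deduces Theorem 1. Appendix D proves Theorem 2. No result of [1], [2], or [3] is used.

## Appendix B. Generalized Link between Fault Existence and Input-Residual Dependency

The following statement contains both parts of [1, Th. 5], without the density hypothesis.

**Theorem 3.** *Let $(X,Y)\sim\mathrm{add}(\tilde\eta,\tilde h;\mu)$ and let $\eta$ be measurable. Then $X$ and $Y-\eta(X)$ are independent if and only if $\tilde\eta(X)-\eta(X)$ is a.s. constant.*

**Proof of Theorem 3.** If $D=c$ a.s., then $R=c+N$ a.s., which is independent of $X$.

Conversely, let $R$ be independent of $X$. Fix a coordinate $j$ and a real number $t$, and put
$$A\equiv\{D_j>t\},\qquad \Delta\equiv\arctan R_j-\arctan(N_j+t).$$
By (1), almost surely $\Delta>0$ on $A$ and $\Delta\le0$ on $A^{\mathsf c}$. The event $A$ is determined by $X$, and each of the two terms of $\Delta$ is bounded and independent of $X$. The product rule, applied to each term separately, gives
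$$\mathbb E[\Delta 1_A]=\mathbb P(A)\,\mathbb E[\Delta],\qquad \mathbb E[\Delta 1_{A^{\mathsf c}}]=\mathbb P(A^{\mathsf c})\,\mathbb E[\Delta].$$
If $0<\mathbb P(A)<1$, the first identity gives $\mathbb E[\Delta]>0$ and the second gives $\mathbb E[\Delta]\le0$, a contradiction. So the distribution function of $D_j$ takes only the values $0$ and $1$, and $D_j$ a.s. equals the point where it jumps. This holds for each $j$. $\square$

## Appendix C. Proof of Theorem 1 — Fault Existence and Input-Residual Dependency Equivalence

**Proof of Theorem 1.** By (1), (i), and (ii), we have $\mathbb E[D]=\mathbb E[R]-\mathbb E[N]=0$. So $D$ is a.s. constant if and only if $D=0$ a.s. Apply Theorem 3. $\square$

**Remark 1.** For Theorem 1 alone, one can omit $\arctan$ and take $t=0$. If $R$ is independent of $X$ and $A=\{D_j>0\}$, then
$$\mathbb E[D_j1_A]=\mathbb P(A)\,(\mathbb E[R_j]-\mathbb E[N_j])=0 .$$
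Hence $D_j\le0$ a.s., and symmetrically $D_j\ge0$ a.s.

## Appendix D. Proof of Theorem 2 — Detection Time under Both Hypotheses

**Proof of Theorem 2.** We construct a likely event $G_n$ on which the decision is correct for large $n$. In Steps 1–3, the meaning of "large $n$" does not depend on $P$.

**Step 1: the event $G_n$.** By (iii), each coordinate of $(X,R)$ has a continuous distribution function. Divide each axis into $n$ intervals of marginal probability $1/n$. A *grid box* is a box whose sides are unions of consecutive such intervals. There are at most $n^{2r}$ non-empty grid boxes.

Let $G_n$ be the event that $|P_n(B)-P(B)|\le n^{-1/3}$ for every grid box $B$. By Hoeffding's inequality and a union bound,
$$\mathbb P(G_n^{\mathsf c})\le 2n^{2r}e^{-2n^{1/3}}.\tag{D.1}$$

Every box $B$ lies between two grid boxes, the smaller possibly empty, whose $P$-masses differ by at most $2r/n$. So on $G_n$, for large $n$, every box satisfies
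$$|P_n(B)-P(B)|\le n^{-1/3}+2r/n\le2n^{-1/3}.$$
Write $B=B'\times B''$ with $B'\subseteq\mathbb R^p$ and $B''\subseteq\mathbb R^q$. Applying this bound to $B'\times\mathbb R^q$ and $\mathbb R^p\times B''$ gives $|Q_n(B)-Q(B)|\le4n^{-1/3}$. Therefore, on $G_n$,
$$|(P_n-Q_n)(B)-(P-Q)(B)|\le 6n^{-1/3}\quad\text{for every box }B.\tag{D.2}$$

**Step 2: the penalty.** By (2), each cell of a pruned partition has $P_n$-mass at least $b_n/3$, so the partition has $k\le3/b_n$ cells. For such $k$ and large $n$, (3) gives $0\le M_n\le n^{1/3}+O(\ln n)$ and $kL_n=O(n^l\ln n)$. Hence $M_n+kL_n\le2n^{1/3}$ for large $n$, and
$$0\le\rho_n(k)\le\frac{48\lambda}{b_nn^{1/3}}\longrightarrow0.\tag{D.3}$$
Moreover, $\sqrt x-\sqrt y\ge(x-y)/(2\sqrt x)$ for $x>y\ge0$. So for $2\le k\le 3/b_n$,
$$\rho_n(k)-\rho_n(1)\ge\frac{12\lambda(k-1)L_n}{b_nn^{2/3}}\ge\frac{6\lambda k\ln n}{b_nn^{2/3}}.\tag{D.4}$$

**Step 3: healthy systems.** Under $\mathcal H_0$, Theorem 1 gives $P=Q$. Assume that $G_n$ holds and $n$ is large. Let $\pi$ be a pruned partition with $k\ge2$ cells. By (D.2) and $l<1/3$, each cell $A$ satisfies
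$$|P_n(A)-Q_n(A)|\le6n^{-1/3},\qquad Q_n(A)\ge b_n/3-6n^{-1/3}\ge b_n/4 .$$
Using $\ln x\le x-1$ and $\sum_AP_n(A)=\sum_AQ_n(A)=1$, we obtain
$$I_n(\pi)\le\sum_{A\in\pi}\frac{(P_n(A)-Q_n(A))^2}{Q_n(A)}\le\frac{144\,k}{b_nn^{2/3}} .$$
By (D.4), this is less than $\rho_n(k)-\rho_n(1)$ once $\lambda\ln n>24$. The one-cell partition has $I_n=0$, so it is then the unique maximizer. Thus $I_n(\hat\pi_n)=0<a_n$ and $\psi_n=0$.

**Step 4: faulty systems.** Under $\mathcal H_1$, Theorem 1 gives $P\ne Q$. Their distribution functions therefore differ, so some box $B=\prod_{j=1}^r(-\infty,z_j]$ satisfies $|P(B)-Q(B)|=3\gamma$ with $\gamma>0$. Fix an integer $s\ge1$ with $2r2^{-s}\le\gamma$. Assume that $G_n$ holds and $n$ is large. By (D.2),
$$|P_n(B)-Q_n(B)|\ge2\gamma.\tag{D.5}$$

A cell at depth $v$ holds $\lfloor n/2^v\rfloor$ or $\lceil n/2^v\rceil$ points. Since $b_n\to0$, (2) shows that no cell of depth less than $rs$ is a leaf. The $2^{rs}$ cells at depth $rs$ thus form a pruned partition $\pi$, and each has $P_n$-mass at most $2\cdot2^{-rs}$.

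Say that a cell *straddles* coordinate $j$ if it meets both $\{x_j\le z_j\}$ and $\{x_j>z_j\}$. Only a straddling cell can have straddling children, and it has at most one when it is cut along coordinate $j$. That coordinate is cut at $s$ of the $rs$ levels, so at most $2^{rs-s}$ cells of $\pi$ straddle it.

Let $B^-$ be the union of the cells of $\pi$ contained in $B$, and let $B^+$ be the union of those that meet $B$. Every cell in $B^+\setminus B^-$ straddles some coordinate, so
$$P_n(B^+\setminus B^-)\le r\cdot2^{rs-s}\cdot2\cdot2^{-rs}\le\gamma .$$
There are two cases in (D.5).

- If $P_n(B)-Q_n(B)\ge2\gamma$, then $P_n(B^-)-Q_n(B^-)\ge P_n(B)-\gamma-Q_n(B)\ge\gamma$.
- If $Q_n(B)-P_n(B)\ge2\gamma$, then $Q_n(B^+)-P_n(B^+)\ge Q_n(B)-P_n(B)-\gamma\ge\gamma$.

In both cases, Pinsker's inequality gives $I_n(\pi)\ge2\gamma^2$. By the optimality of $\hat\pi_n$ and (D.3),
$$I_n(\hat\pi_n)\ge I_n(\pi)-\rho_n(|\pi|)\ge2\gamma^2-\frac{48\lambda}{b_nn^{1/3}}\ge a_n$$
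for large $n$. Thus $\psi_n=1$.

**Step 5: summation.** Under $\mathcal H_i$, there is now a deterministic $n_i$ such that $\psi_n=i$ a.s. on $G_n$ for every $n\ge n_i$. The index $n_0$ does not depend on $P$. For $m\ge n_i$, (D.1) gives
$$\mathbb P(\mathcal T_i\ge m\mid\mathcal H_i)\le\sum_{n\ge m}2n^{2r}e^{-2n^{1/3}}\le Ce^{-m^{1/3}},\qquad C\equiv\sum_{n\ge1}2n^{2r}e^{-n^{1/3}}<\infty .$$
Taking $K_i=\max\{C,\exp(n_i^{1/3})\}$ also covers $m<n_i$, which proves (4). $\square$
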